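# On the Strong Law of Large Numbers for Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some parameters of a linear program (LP) are estimated by the mean of independent, identically distributed observations with finite variance and a bounded joint density. Each parameter is assumed to enter the data through a matrix of rank one, as an individually estimated coefficient does. With no constraint qualification and no bound on the feasible region, it is shown that (a) the upper and lower limits of the optimal values are almost surely given by explicit LPs that do not depend on the sampling distribution and (b) for rational data, these LPs can be found in randomized polynomial time. This gives a necessary and sufficient condition on the limiting LP for the optimal values to converge almost surely to the correct value. The corresponding condition for convergence in probability is decided in deterministic polynomial time. If a parameter may occur in two arbitrary coefficients, both decision problems become hard for the universal theory of the reals.

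## 1 Introduction and Notation

Solow, Mathur and Szmerekovsky (2002) ask when the optimal values and solutions of a convergent sequence of LPs approach those of the limiting LP. They give sufficient conditions and look for ones that can be checked on the limiting problem. In two of their applications, Markov decision processes with estimated transition probabilities and sampling methods for stochastic programs, the sequence comes from accumulating data. The basic model of such a sequence is the following.

**A Sampled Sequential Linear Programming Model**

**Step 0:** Fix $c\in R^n$, $b\in R^m$ and $(m\times n)$ matrices $A^\infty,E_1,\dots,E_p$. For $t\in R^p$, put $A(t)=A^\infty+\sum_\ell t_\ell E_\ell$ and define
$$\max\ cx\quad\text{subject to}\quad A(t)x\le b. \qquad (\mathrm{LP}(t))$$
Start with $k=1$.

**Step 1:** Observe the noisy matrix $A(\xi_k)$. The average of the observations so far is $A(t^k)$, where $t^k=(\xi_1+\dots+\xi_k)/k$.

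**Step 2:** Solve $\mathrm{LP}^k=\mathrm{LP}(t^k)$, increase $k$ by one, and return to Step 1.

The limiting problem is $\mathrm{LP}^\infty=\mathrm{LP}(0)$. Let $v(t)$ be the optimal value of $\mathrm{LP}(t)$, taken to be $-\infty$ if the problem is infeasible and $+\infty$ if it is unbounded. An LP with a finite value is called *optimal*.

The classical way to obtain $v(t^k)\to v(0)$ is to prove that $v$ is continuous. This holds when the primal and dual optimal sets are nonempty and bounded [Martin (1975), Robinson (1977); see Wets (1985) for a survey]. King and Wets (1991) give sufficient conditions for consistency in convex stochastic programs. For singular perturbations along one deterministic direction, the limit can be described by a different LP [see Avrachenkov et al. (2016)]. Optimizing the value over a single matrix parameter is NP-hard [Boveroux et al. (2026)].

Degenerate LPs with estimated matrices are common in econometrics. Voronin (2025) shows by example that $v(t^k)$ can be inconsistent and constructs another estimator. Budanova and Mbakop (2026) construct confidence intervals without constraint qualifications. These works do not characterize the LPs for which $v(t^k)$ itself converges.

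Such a characterization is given here when each $E_\ell$ has rank one. Numbers $v_\alpha^-$ and $v_\alpha^+$, $\alpha=0,1,2,\dots$, are defined from $\mathrm{LP}^\infty$ and the $E_\ell$. For independent, identically distributed noise with mean zero, finite variance and a bounded density, it is proved that
$$\liminf_k v(t^k)=v_2^-\quad\text{and}\quad\limsup_k v(t^k)=v_2^+\quad\text{almost surely.}$$
Convergence in probability is governed by $v_0^\pm$.

### 1.1 Examples and Counter Examples

In these examples the $\xi_k$ are independent standard normal vectors.

**Example 1: A Family of LPs that Separates Three Kinds of Convergence.**
$$\max\ x\quad\text{s.t.}\quad x\le1,\quad x=t_1y_1,\ \ y_1=t_2y_2,\ \dots,\ y_{s-1}=t_sy_s,\quad -1\le t_0y_s\le1 .$$
Here $v(0)=0$ and $v(t)=\min\{1,|t_1\cdots t_s/t_0|\}$ for $t_0\ne0$. Thus $v$ is discontinuous at $0$ for every $s$, and $P(v(t^k)>\gamma)$ has order $k^{-(s-1)/2}$ for $0<\gamma<1$. For $s=1$ the values do not converge to $0$ in probability. For $s=2,3$ they do, but Theorems 3.1 and 3.3 show that $\limsup v(t^k)=1$ almost surely. For $s\ge4$ they converge to $0$ almost surely.

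**Example 2: Optimal Values that Converge to the Wrong Limit.**
$$\max\ x\quad\text{s.t.}\quad tx=0,\quad 0\le x\le1 .$$
Here $v(0)=1$, while $v(t^k)=0$ almost surely.

In the next example the $E_\ell$ have rank greater than one, and the conclusion of Theorem 3.3 fails.

**Example 3: Almost Sure Convergence with Error Probabilities that Are Not Summable.**
$$\max\ x\quad\text{s.t.}\quad x\le1,\ \ x=t_0y_1,\ \ y_1=t_0y_2,\ \ y_2=t_0y_3,\ \ u_i=t_iy_3,\ \ -1\le t_iu_i\le1\ \ (i=1,2,3).$$
For almost all $t$, $v(t)=\min\{1,|t_0|^3/\max_{i\ge1}t_i^2\}$, so $P(v(t^k)>1/2)$ has order $k^{-3/4}$. However, $v(t^k)\to0=v(0)$ almost surely. Indeed, $|t_0^k|\le k^{-1/2+o(1)}$, and $\max_{i\ge1}|t_i^k|\ge k^{-1/2-o(1)}$ by the rate of escape in three dimensions [Dvoretzky and Erdős (1951)].

### 1.2 Notation

The following is assumed from here on, except in Theorem 3.5.

**Assumption 1:** For each $\ell$ there are $a_\ell\in R^m$ and $r_\ell\in R^n$ with $E_\ell x=(r_\ell x)a_\ell$ for all $x$.

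This covers any pattern of estimated and exact entries, in equations as well as inequalities. Estimated entries of $b$ and $c$ can be moved into the matrix as in Section 1.2 of Solow et al. (2002). Any parameter that affects only one row or one column is also covered, such as a transition probability in the LP of a discounted Markov decision process. The errors in different parameters may be correlated.

Introduce a variable $f_\ell$ for the product $t_\ell(r_\ell x)$ and define the polyhedral cone
$$K=\Big\{w=(x,f,h,z):\ A^\infty x+\sum_\ell f_\ell a_\ell\le hb,\ \ z\le cx,\ \ h\ge0\Big\}.$$
The quantities $f_\ell$, $h$, $z$ and $g_\ell=r_\ell x$ are regarded as linear functions of $w$.

**Observation 1.1** *For real $\gamma$, $v(t)\ge\gamma$ if and only if some $w\in K$ has $h(w)>0$, $z(w)=\gamma h(w)$, and $f_\ell(w)=t_\ell g_\ell(w)$ for all $\ell$.*

Fix an integer $\alpha\ge0$ and put $N=2p+2\alpha+3$. A **scale vector** is a $p$-vector $\nu$ with entries in $\{-N,\dots,N\}\cup\{-\infty\}$. It describes solutions in which $g_\ell$ has size $\epsilon^{-\nu_\ell}$ when the errors have size $\epsilon$. An index $\ell$ is **live** if $\nu_\ell>-\infty$, and $q$ denotes the number of live indices. Let $\mathrm{val}(\nu)$ be the optimal value of
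$$\max\ cx\quad\text{s.t.}\quad A^\infty x+\sum_{\ell:\,\nu_\ell>0}f_\ell a_\ell\le b,\qquad r_\ell x=0\ \text{ whenever }\nu_\ell<0. \qquad(\mathrm{LP}[\nu])$$
In this LP each error has become a free variable, become an equation, or disappeared.

Next a cost is attached to $\nu$. For $-N-1\le j\le N$, let $K_j(\nu)$ be the cone of all $w\in K$ such that
$$g_\ell(w)=0\ \text{ if }\nu_\ell<j,\qquad f_\ell(w)=0\ \text{ if }\nu_\ell\le j,\qquad h(w)=z(w)=0\ \text{ if }j>0 .$$
Note that $\mathrm{val}(\nu)=\sup\{z(w):w\in K_0(\nu),\ h(w)=1\}$. Put $V(\nu)=\prod_j\operatorname{span}K_j(\nu)$. For $Y=(y^j)\in V(\nu)$ and live $\ell$, define
$$w(Y)=\sum_j\epsilon^{-j}y^j,\qquad F_\ell(Y)=\epsilon^{\nu_\ell-1}f_\ell(w(Y)),\qquad G_\ell(Y)=\epsilon^{\nu_\ell}g_\ell(w(Y)).$$
Both $F_\ell$ and $G_\ell$ are linear in $Y$ and polynomial in $\epsilon$. Their values at $\epsilon=0$ are written $\bar F_\ell$ and $\bar G_\ell$. For $Y,Y_1,\dots,Y_q\in V(\nu)$, let
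$$\Delta(Y;Y_1,\dots,Y_q)=\det\big[G_\ell(Y)F_\ell(Y_i)-F_\ell(Y)G_\ell(Y_i)\big]_{\ell\text{ live},\ 1\le i\le q}. \tag{1}$$

The *order* of a polynomial or power series is the lowest power of $\epsilon$ occurring in it. The **cost** $\kappa(\nu)$ is the order of $\Delta$, viewed as a polynomial in $\epsilon$ and in the coordinates of all its arguments. The cost is $\infty$ if $\Delta\equiv0$ or if $\bar G_\ell\equiv0$ for some live $\ell$. It is $0$ if $q=0$. In Example 1, the vector with $\nu_0=s$ and $\nu_\ell=\ell$ for $\ell\ge1$ has value $1$ and cost $s-1$. Now define
$$v_\alpha^+=\max\{\mathrm{val}(\nu):\kappa(\nu)\le\alpha\}. \tag{2}$$

Lower limits are handled by duality. The two LPs
$$v'(t)=\max\{-ub:A(t)^Tu=c,\ u\ge0\},\qquad v''(t)=\max\{-ub:A(t)^Tu=0,\ u\ge0,\ ub\le-1\}$$
again satisfy Assumption 1. By Farkas' lemma, $v''(t)=+\infty$ when $\mathrm{LP}(t)$ is infeasible, and $v''(t)=-\infty$ otherwise. Hence
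$$-v(t)=\max\{v'(t),v''(t)\}. \tag{3}$$
Accordingly, apply (2) to these two LPs and define $v_\alpha^-=-\max\{(v')_\alpha^+,(v'')_\alpha^+\}$.

Throughout, $\|\cdot\|$ is the maximum norm. The letter $C$ denotes positive constants that may depend on the data, $\alpha$, $\gamma$ and the sampling distribution, and may change from line to line.

## 2 Preliminary Convergence Results

Two assumptions on the errors are used. The second implies the first.

**Assumption 2(a):** The $t^k$ are random vectors such that $\sqrt k\,t^k$ converges in distribution to a nonsingular normal vector.

**Assumption 2(b):** $t^k=(\xi_1+\dots+\xi_k)/k$, where the $\xi_k$ are independent and identically distributed, with mean zero, finite variance and a bounded density on $R^p$.

Under Assumption 2(b), the density of $\sqrt k\,t^k$ converges uniformly to a nonsingular normal density. This is the local limit theorem [Bhattacharya and Ranga Rao (1976), Theorem 19.1].

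Sections 2.1 and 2.2 prepare the two inequalities for the upper limit, and Section 2.3 prepares the algorithm. Several tools are borrowed. Recording orders of magnitude of points in a polyhedron is the viewpoint of tropical linear programming [Allamigeon et al. (2015)]. The rounding in Lemma 2.1 is the one behind the extension of Lovász (1983). The use of matroids for matrices with exact and generic entries follows Murota (2000).

### 2.1 A Volume Bound for the Inequality $\limsup v(t^k)\le v_2^+$

The first lemma shows that passing the level $v_\alpha^+$ costs a whole additional power of the error size.

**Lemma 2.1** *If $\gamma>v_\alpha^+$ is real, then for all sufficiently small $\delta>0$,*
$$\operatorname{vol}\{t:\|t\|\le\delta,\ v(t)\ge\gamma\}\le C\delta^{p+\alpha+1}\log^p(1/\delta).$$

**Proof.** Cut $K\cap\{z=\gamma h\}$ into finitely many polyhedral cones, on each of which no $f_\ell$ or $g_\ell$ changes sign. Fix finitely many generators for each piece.

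Let $\|t\|\le\delta$ and $v(t)\ge\gamma$. By Observation 1.1, for the generators $w^i$ of some piece, the system
$$\sum_i\lambda_ih(w^i)=1,\qquad\sum_i\lambda_i\big(f_\ell(w^i)-t_\ell g_\ell(w^i)\big)=0\quad(\ell=1,\dots,p) \tag{4}$$
has a solution $\lambda\ge0$. Take a basic solution, keep only the generators with $\lambda_i>0$, and put $w=\sum\lambda_iw^i$. Number them from $0$ so that $\lambda_0$ is the largest weight among generators with $h(w^i)>0$. Only finitely many numbered lists can arise, so it suffices to bound the volume of the $t$ that produce one fixed list.

Let $R$ be the set of $\ell$ with $g_\ell(w^i)\ne0$ for some $i$, and let $q=|R|$. If $\ell\notin R$, then $f_\ell(w)=0$, and the sign condition gives $f_\ell(w^i)=0$ for all $i$. Thus (4) has at most $q+1$ nonzero rows, and the list has at most $q+1$ members. For $\ell\in R$,
$$t_\ell=f_\ell(w)/g_\ell(w), \tag{5}$$
which is a smooth function of the ratios $\lambda_i/\lambda_0$. If the list has fewer than $q+1$ members, these $t$ form a null set. So assume that the list is $w^0,\dots,w^q$.

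By Cramer's rule, $\lambda$ is proportional to $(P_0(t),\dots,P_q(t))$, where the $P_i$ are nonzero polynomials that are affine in each variable. Any such $P$ has $\int_{[-1,1]^p}|P|^{-1/2}<\infty$. This follows by induction on $p$ from $\int_{-1}^1|\beta s+\beta'|^{-1/2}ds\le4|\beta|^{-1/2}$. By Markov's inequality, the $t$ with $|P_i(t)|<\delta^{2(p+\alpha+1)}$ for some $i$ have volume at most $C\delta^{p+\alpha+1}$. Discard them.

Rescale so that $\lambda_0=1$. There is no cancellation on either side of $|f_\ell(w)|\le\delta|g_\ell(w)|$. Hence there is a constant $C_1$ such that, with $\eta=C_1\delta$,
$$f_\ell(w^i)\ne0\quad\text{implies}\quad\lambda_i\le\eta\max\{\lambda_j:g_\ell(w^j)\ne0\}.$$
Write $\lambda_i=\eta^{-d_i}$, and put $\nu_\ell(d)=\max\{d_j:g_\ell(w^j)\ne0\}$, which is $-\infty$ for $\ell\notin R$. For small $\delta$, the choice of $N$ ensures that $d$ belongs to
$$\mathcal D=\{d\in[-N,N]^{q+1}:\ d_0=0,\ \ d_i\le0\text{ if }h(w^i)>0,\ \ d_i\le\nu_\ell(d)-1\text{ if }f_\ell(w^i)\ne0\}.$$

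The Jacobian determinant of (5) with respect to $\log\lambda_1,\dots,\log\lambda_q$ is $Q(\lambda)/\prod_{\ell\in R}g_\ell(w)^2$, where
$$Q(\lambda_0,\dots,\lambda_q)=\det\big[\lambda_i\big(g_\ell(w)f_\ell(w^i)-f_\ell(w)g_\ell(w^i)\big)\big]_{\ell\in R,\ 1\le i\le q}.$$
If $Q\equiv0$, the image is a null set. Otherwise the Jacobian is at most $C\eta^{e(d)}$ in absolute value, where
$$e(d)=2\sum_{\ell\in R}\nu_\ell(d)-\max\{\pi d:\ \text{the monomial }\lambda^\pi\text{ occurs in }Q\}.$$
The key claim is that
$$e(d)\ge q+\alpha+1\quad\text{for all }d\in\mathcal D. \tag{6}$$

First let $d$ be integral. Then $\nu=\nu(d)$ is a scale vector, and $w^i\in K_{d_i}(\nu)$ for every $i$. The point $w^0$ shows that $\mathrm{val}(\nu)\ge\gamma>v_\alpha^+$, so $\kappa(\nu)\ge\alpha+1$. No $\bar G_\ell$ with $\ell\in R$ vanishes identically, because the maximum defining $\nu_\ell$ is attained. Therefore $\epsilon^{\alpha+1}$ divides $\Delta$. For arbitrary $\lambda$, let $Y_i$ have the component $\lambda_iw^i$ at level $d_i$ and zeros elsewhere. Then
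$$\Delta(Y_0+\dots+Y_q;Y_1,\dots,Y_q)=\epsilon^{2\sum_R\nu_\ell-q}\,Q(\lambda_0\epsilon^{-d_0},\dots,\lambda_q\epsilon^{-d_q}).$$
As a polynomial in $\lambda$ and $\epsilon$, the right side has order $e(d)-q$. This proves (6) for integral $d$.

For general $d\in\mathcal D$ and $0\le\theta<1$, put $d_i^\theta=\lfloor d_i+\theta\rfloor$. Then $\nu_\ell(d^\theta)=\lfloor\nu_\ell(d)+\theta\rfloor$ and $d^\theta\in\mathcal D$. Let $\pi$ attain the maximum in $e(d)$. Since $\int_0^1\lfloor s+\theta\rfloor d\theta=s$,
$$e(d)=\int_0^1\Big(2\sum_{\ell\in R}\nu_\ell(d^\theta)-\pi d^\theta\Big)d\theta\ \ge\ \int_0^1e(d^\theta)\,d\theta\ \ge\ q+\alpha+1 .$$

Finally, $(\log\lambda_1,\dots,\log\lambda_q)$ ranges over a set of volume at most $(2N\log(1/\eta))^q$. By (6), its image under (5) has volume at most $C\delta^{q+\alpha+1}\log^q(1/\delta)$. The other coordinates of $t$ contribute a factor of at most $(2\delta)^{p-q}$. □

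### 2.2 A Recurrence Result for the Inequality $\limsup v(t^k)\ge v_2^+$

Example 3 shows that a large volume alone does not force infinitely many visits. The next lemma therefore also controls how the set is spread out.

**Lemma 2.2** *Let $\gamma<v_\alpha^+$ be real. For every sufficiently small $\epsilon>0$ there is a probability density $\varphi_\epsilon$ on $R^p$, supported in a bounded set independent of $\epsilon$, such that*

*(a) $v(\epsilon\tau)>\gamma$ whenever $\varphi_\epsilon(\tau)>0$,*

*(b) $\varphi_\epsilon\le C\epsilon^{-\alpha}$, and*

*(c) the integral of $\varphi_\epsilon$ over any cube of side $\rho\le1$ is at most $C\rho^{p-\alpha}$.*

**Proof.** Choose $\nu$ with $\kappa=\kappa(\nu)\le\alpha$ and $\mathrm{val}(\nu)>\gamma$. Let $\Omega$ be the set of $Y\in V(\nu)$ such that each $y^j$ is in the relative interior of $K_j(\nu)$, $h(y^0)>0$, and $z(y^0)>\gamma h(y^0)$. This set is nonempty and open. So there are $Y^*\in\Omega$ and $Y_1,\dots,Y_q$ such that all $\bar G_\ell(Y^*)\ne0$ and $\Delta(Y^*;Y_1,\dots,Y_q)$ has order $\kappa$. For $s$ in a small open cube $I\subset R^q$ about $0$, put
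$$Y(s)=Y^*+\sum_is_iY_i,\qquad\tau_\epsilon(s)=\big(F_\ell(Y(s))/G_\ell(Y(s))\big)_{\ell\text{ live}} .$$

The Jacobian determinant of $\tau_\epsilon$ is $\Delta/\prod G_\ell^2$. If $I$ and $\epsilon$ are small, it is at least $\epsilon^\kappa/C$ in absolute value on $I$, so the fibers of $\tau_\epsilon$ are discrete. They are also convex, because the equations $F_\ell=\tau_\ell G_\ell$ are linear in $s$. Hence $\tau_\epsilon$ is one-to-one.

Let $s$ be uniform on $I$. Take $\tau_\epsilon(s)$ as the live coordinates, and take the other coordinates independent and uniform on $(0,1)$. Let $\varphi_\epsilon$ be the resulting density, set to zero off the range. Its support is uniformly bounded, and (b) follows by a change of variables.

For (a), the point $w=w(Y(s))$ lies in $K$. It satisfies $f_\ell(w)=\epsilon\tau_\ell g_\ell(w)$ for live $\ell$, and $f_\ell(w)=g_\ell(w)=0$ for the other $\ell$. Also, $h(w)=h(y^0)+O(\epsilon)$ and $z(w)=z(y^0)+O(\epsilon)$ uniformly on $I$. Observation 1.1 gives $v(\epsilon\tau)\ge z(w)/h(w)>\gamma$.

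For (c), the Jacobian matrix at $s=0$ has a determinant of order $\kappa$, so its rank $q'$ at $\epsilon=0$ is at least $q-\kappa$. Fix a nonsingular $(q'\times q')$ submatrix at $s=0$, $\epsilon=0$. Consider the map whose components are the $q'$ components of $\tau_\epsilon$ in its rows and the $q-q'$ coordinates of $s$ outside its columns. For small $I$ and $\epsilon$, this map has a Jacobian bounded away from zero, and it is one-to-one by the same convexity argument. Those $q'$ components therefore have a joint density at most $C$. A cube of side $\rho$ then has probability at most $C\rho^{q'}\rho^{p-q}\le C\rho^{p-\alpha}$. □

The case $\alpha=2$ is exactly what a second-moment argument needs. The two borderline phenomena involved are classical: small values of a one-dimensional walk [Chung and Erdős (1947)] and close returns of planar Brownian motion [Spitzer (1958)].

**Lemma 2.3** *If Assumption 2(b) holds and $\gamma<v_2^+$ is real, then almost surely $v(t^k)>\gamma$ for infinitely many $k$.*

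**Proof.** Use Lemma 2.2 with $\alpha=2$. For each large integer $i$, put $T=4^i$, $\epsilon=2^{-i}$, and
$$X_k=\varphi_\epsilon(t^k/\epsilon)\quad(T\le k<2T),\qquad M_i=\frac1T\sum_{k=T}^{2T-1}X_k .$$
If $X_k>0$, then $v(t^k)>\gamma$. The local limit theorem gives $1/C\le EX_k\le C$. It is first shown that
$$E[X_k\mid\xi_1,\dots,\xi_{k'}]\le\frac{CT}{1+k-k'}\qquad(k'\le k). \tag{7}$$

The density of $\xi_1+\xi_2$ is continuous. It is therefore a mixture in which a uniform distribution on some cube has a weight $\theta>0$. Group $\xi_{k'+1},\dots,\xi_k$ into $\lfloor(k-k')/2\rfloor$ pairs, and let $\beta$ be the binomial number of pair sums drawn from the uniform part. Condition on which pairs these are and on all the other summands.

If $\beta=0$, use $X_k\le CT$, from Lemma 2.2(b). If $\beta\ge1$, put $\rho=\sqrt{T\beta}/k\le1$. The conditional density of $t^k/\epsilon$ is a product of $p$ unimodal densities, each at most $C/\rho$. Its suprema over the cubes of a grid of side $\rho$ therefore sum to at most $C\rho^{-p}$. By Lemma 2.2(c), the conditional mean of $X_k$ is at most $C\rho^{-2}\le CT/\beta$. Since $E[1/(1+\beta)]\le C/(1+k-k')$, (7) follows.

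Summing (7) within a block gives $EM_i^2\le Ci$. If $k'$ is in an earlier block, then $k-k'\ge T/2$, so $EM_{i'}M_i\le C$ for $i'<i$. Given a large $i_0$, choose $i_1$ with $H=\sum_{i=i_0}^{i_1}1/i\ge1$, and put $W=\sum_{i=i_0}^{i_1}M_i/i$. Then
$$P(W>0)\ \ge\ \frac{(EW)^2}{EW^2}\ \ge\ \frac{H^2}{C(H+H^2)}\ \ge\ \frac1{2C}.$$
This bound does not depend on $i_0$, so $v(t^k)>\gamma$ infinitely often with positive probability. That event is unchanged by permuting finitely many $\xi_k$. By the Hewitt–Savage zero-one law it has probability one. □

### 2.3 Finding the Best Scale Vector

The maximum in (2) is over exponentially many vectors. The next two lemmas reduce it to polynomially many. *Generic* means outside the zero set of some nonzero polynomial.

Let $J$ be a set of live indices of $\nu$, and let $R(\nu)$ be the set of the other live indices. For $\sigma\in R^p$, put
$$S_\sigma(\nu)=\{Y\in V(\nu):\bar F_\ell(Y)=\sigma_\ell\bar G_\ell(Y)\text{ for all }\ell\in R(\nu)\}.$$
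Whether $\bar G_\ell$ vanishes on $S_\sigma(\nu)$ is a comparison of two ranks, so it has a generic answer. Call $\ell\in R(\nu)$ **blocked** if $\bar G_\ell$ vanishes on $S_\sigma(\nu)$ for generic $\sigma$. Call $\nu$ **$J$-regular** if no index is blocked.

**Lemma 2.4** *The vector $\nu$ is $J$-regular if and only if the map $\Phi=(\bar F_\ell/\bar G_\ell)_{\ell\in R(\nu)}$ is defined and has a surjective derivative at some point of $V(\nu)$. In that case, the forms $\bar F_\ell-\sigma_\ell\bar G_\ell$, $\ell\in R(\nu)$, are linearly independent for generic $\sigma$.*

**Proof.** A vector $(\sigma_\ell)_{\ell\in R(\nu)}$ is in the range of $\Phi$ exactly when no $\bar G_\ell$, $\ell\in R(\nu)$, vanishes identically on $S_\sigma(\nu)$. Thus $\nu$ is $J$-regular exactly when the range has positive volume. By Sard's theorem and the implicit function theorem, this is equivalent to the derivative being surjective at some $Y$. The rows of that derivative are $(\bar F_\ell-\sigma_\ell\bar G_\ell)/\bar G_\ell(Y)$ with $\sigma=\Phi(Y)$. Independence for one $\sigma$ implies independence for generic $\sigma$. □

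**Lemma 2.5** *Let $\nu\le\mu$ be scale vectors that agree on $J$, and let $\nu$ be $J$-regular.*

*(a) If $\ell$ is blocked for $\mu$, then $\nu_\ell<\mu_\ell$.*

*(b) If $\mu$ is $J$-regular, then $\kappa(\mu)\le\kappa(\nu)$.*

**Proof.** By definition, $V(\nu)\subseteq V(\mu)$, and on $V(\nu)$,
$$F_\ell^\mu=\epsilon^{\mu_\ell-\nu_\ell}F_\ell^\nu,\qquad G_\ell^\mu=\epsilon^{\mu_\ell-\nu_\ell}G_\ell^\nu, \tag{8}$$
where the right sides are read as $0$ if $\nu_\ell=-\infty$. Hence $S_\sigma(\nu)\subseteq S_\sigma(\mu)$. An index that is blocked for $\mu$ and has $\nu_\ell=\mu_\ell$ would thus be blocked for $\nu$. This proves (a).

For (b), assume that $\kappa(\nu)<\infty$. Then no $\bar G_\ell^\mu$ vanishes identically, by (8) for $\ell\in J$ and by regularity for $\ell\in R(\mu)$. Allow the arguments of $F_\ell$, $G_\ell$ and $\Delta$ to be formal power series in $\epsilon$. Every value of $\Delta^\mu$ still has order at least $\kappa(\mu)$, so it suffices to find one of order at most $\kappa(\nu)$. Let $\Delta_J$ be the determinant (1) formed with the rows in $J$ and with $|J|$ columns. By (8), it is the same for $\nu$ and $\mu$ on $V(\nu)$.

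For generic $Y\in V(\nu)$, all $\bar G^\nu_\ell(Y)\ne0$, the derivative of $\Phi$ is surjective, and $\Delta^\nu(Y;Y_1,\dots,Y_q)$ has order $\kappa(\nu)$ for some $Y_i$. For such a $Y$, define the power series $\sigma_\ell=F^\nu_\ell(Y)/G^\nu_\ell(Y)$ for $\ell\in R(\nu)$, and let the other $\sigma_\ell$ be arbitrary real numbers. The constant terms of the vectors $\sigma$ so obtained fill an open set. Fix a choice whose constant term is generic for both $\nu$ and $\mu$.

For each of the two scale vectors, put $D_\ell=F_\ell-\sigma_\ell G_\ell$ for $\ell\in R(\cdot)$. Let $H(\cdot)$ be the common kernel of the $D_\ell$ among power series with coefficients in $V(\cdot)$. By Lemma 2.4 the constant terms of the $D_\ell$ are independent. So there are power series $W_\ell$ with $D_\ell(W_\ell)=1$ and $D_{\ell'}(W_\ell)=0$ for $\ell'\ne\ell$. If $Y'\in H(\cdot)$, then row $\ell\in R(\cdot)$ of the matrix in (1) at $Y'$ is $G_\ell(Y')D_\ell$. Consequently, for $Y',Y_1',\dots,Y'_{|J|}\in H(\cdot)$, block triangularity gives
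$$\Delta\big(Y';Y'_1,\dots,Y'_{|J|},(W_\ell)_{\ell\in R(\cdot)}\big)=\pm\,\Delta_J(Y';Y'_1,\dots,Y'_{|J|})\prod_{\ell\in R(\cdot)}G_\ell(Y'). \tag{9}$$

First work with $\nu$, noting that $Y\in H(\nu)$. Write each $Y_i$ as an element of $H(\nu)$ plus $\sum_\ell D_\ell(Y_i)W_\ell$, and expand $\Delta^\nu(Y;Y_1,\dots,Y_q)$ multilinearly. A nonzero term uses each $W_\ell$ exactly once, so it is a power series multiple of an expression (9). Hence there are $Y'_i\in H(\nu)$ for which $\Delta_J(Y;Y'_1,\dots,Y'_{|J|})$ has order at most $\kappa(\nu)$.

Now work with $\mu$. By (8), $H(\nu)\subseteq H(\mu)$. By regularity there is $\bar Y\in V(\mu)$ such that, for all $\ell\in R(\mu)$, $\bar G_\ell(\bar Y)\ne0$ and $D_\ell(\bar Y)$ has zero constant term. Then $\tilde Y=\bar Y-\sum_\ell D_\ell(\bar Y)W_\ell$ lies in $H(\mu)$ and has constant term $\bar Y$. Put $Y'=Y+s\tilde Y$. For all but finitely many real $s$, each $G_\ell(Y')$ with $\ell\in R(\mu)$ has order $0$, and $\Delta_J(Y';Y'_1,\dots,Y'_{|J|})$ has order at most $\kappa(\nu)$. Equation (9) for $\mu$ now gives the required value of $\Delta^\mu$. □

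## 3 The Main Convergence Results

The lemmas of Section 2 are now combined to give a strong law, a weak law, the rates of the error probabilities, and an algorithm. The last theorem shows that the algorithm depends on Assumption 1.

**Theorem 3.1** *If Assumption 1 (rank one) and Assumption 2(b) (sample means, with finite variance and a bounded density) hold, then almost surely*
$$\liminf_{k\to\infty}v(t^k)=v_2^-\qquad\text{and}\qquad\limsup_{k\to\infty}v(t^k)=v_2^+ .$$
*In particular, $v(t^k)\to v(0)$ with probability one if $v_2^-=v(0)=v_2^+$, and with probability zero otherwise.*

**Proof.** Let $\gamma>v_\alpha^+$ and $0<\eta<1/2$. The density of $t^k$ is at most $Ck^{p/2}$, so Lemma 2.1 gives, for large $k$,
$$P\big(v(t^k)\ge\gamma,\ \|t^k\|\le k^{-1/2+\eta}\big)\le Ck^{-(\alpha+1)/2+\eta(p+\alpha+1)}\log^pk. \tag{10}$$
For $\alpha=2$ and small $\eta$, the right side is summable. By the law of the iterated logarithm, almost surely $\|t^k\|\le k^{-1/2+\eta}$ for all large $k$. The Borel–Cantelli lemma gives $\limsup v(t^k)\le\gamma$. Letting $\gamma$ run through the rationals here and in Lemma 2.3 proves the formula for the upper limit. The formula for the lower limit follows by applying this one to $v'$ and $v''$ and using (3). □

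The second question of Solow et al. (2002), on optimal solutions, has the following answer for bounded problems.

**Corollary 3.1** *Suppose that Assumptions 1 and 2(b) hold and that the feasible region of $\mathrm{LP}^\infty$ is nonempty and compact. Consider the event that $\mathrm{LP}^k$ is optimal for all large $k$ and every limit point of optimal solutions of the $\mathrm{LP}^k$ is optimal for $\mathrm{LP}^\infty$. This event has probability one if $v_2^-=v(0)$, and probability zero otherwise.*

**Proof.** Almost surely $t^k\to0$. As in Theorem 2.1 of Solow et al. (2002), the feasible regions then eventually lie in one compact set, since otherwise normalized feasible points would yield a recession direction of $\mathrm{LP}^\infty$. Limit points of feasible points are feasible for $\mathrm{LP}^\infty$, so $\limsup v(t^k)\le v(0)$. By compactness, the event occurs exactly when $v(t^k)\to v(0)$. Now apply Theorem 3.1. □

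Solow et al. also ask when a given point $x^*$ is a limit of feasible points of the $\mathrm{LP}^k$, which is how their Assumption 3(b) is used. Under Assumptions 1 and 2(b), this is settled by applying Theorem 3.1 to $\max\{-s:A(t)x\le b,\ \|x-x^*\|\le s\}$.

The weak law needs only asymptotic normality. It therefore allows dependent data and empirical frequencies.

**Theorem 3.2** *If Assumptions 1 and 2(a) hold and $\mathrm{LP}^\infty$ is optimal, then $v(t^k)\to v(0)$ in probability if and only if $v_0^-=v(0)=v_0^+$.*

**Proof.** For real $\gamma$, the set $B=\{t:v(t)>\gamma\}$ is semialgebraic, so membership is determined by the signs of finitely many nonzero polynomials. For almost every $\tau$, none of their homogeneous parts of lowest degree vanishes at $\tau$. For such $\tau$, the truth of $\epsilon\tau'\in B$ is the same for all $\tau'$ near $\tau$ and all small $\epsilon>0$. Let $B_0$ be the set of those $\tau$ for which it is true.

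By the extended continuous mapping theorem, $P(t^k\in B)$ tends to the normal probability of $B_0$. By dominated convergence, $\epsilon^{-p}\operatorname{vol}(B\cap\epsilon I)\to\operatorname{vol}(B_0\cap I)$ for every cube $I$. Lemmas 2.1 and 2.2 with $\alpha=0$ now show that $\lim P(v(t^k)>\gamma)$ is zero for $\gamma>v_0^+$ and positive for $\gamma<v_0^+$.

By (3), $P(v(t^k)<\gamma)$ tends to zero for $\gamma<v_0^-$ and has a positive lower limit for $\gamma>v_0^-$. These statements imply $v_0^-\le v_0^+$ and the theorem. □

**Theorem 3.3** *Suppose that Assumptions 1 and 2(b) hold and that $\xi_1$ has finite moments of every order. Then, for every integer $\alpha\ge0$, real $\gamma$ and large $k$,*
$$P(v(t^k)>\gamma)\ge k^{-\alpha/2}/C\ \text{ if }\gamma<v_\alpha^+,\qquad P(v(t^k)>\gamma)\le k^{-(\alpha+1)/2+o(1)}\ \text{ if }\gamma>v_\alpha^+ .$$
*The same bounds hold for $P(v(t^k)<\gamma)$ when $\gamma>v_\alpha^-$ and $\gamma<v_\alpha^-$, respectively. If $\mathrm{LP}^\infty$ is optimal, then $v(t^k)\to v(0)$ almost surely if and only if $\sum_kP(|v(t^k)-v(0)|>\delta)<\infty$ for every $\delta>0$.*

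**Proof.** Take $\epsilon=k^{-1/2}$ in Lemma 2.2. The set $\{\varphi_\epsilon>0\}$ has volume at least $\epsilon^\alpha/C$, and the density of $\sqrt k\,t^k$ is bounded below on it. This gives the first bound.

Every moment of $\sqrt k\,t^k$ is bounded in $k$, so $P(\|t^k\|>k^{-1/2+\eta})$ decreases faster than any power of $k$. The second bound follows from (10), because $\eta$ is arbitrary. The bounds for $P(v(t^k)<\gamma)$ follow from (3).

If the values converge almost surely to $v(0)$, then $v_2^\pm=v(0)$ by Theorem 3.1, and the terms of the series are at most $k^{-3/2+o(1)}$. The converse is the Borel–Cantelli lemma. □

The conditions in these theorems are checked by the following procedure.

**An Algorithm for Computing $v_\alpha^+$**

Perform these steps for every set $J$ of at most $\alpha$ indices and every choice of $\mu_\ell\in\{-N,\dots,N\}$ for $\ell\in J$. Return the largest value recorded.

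**Step 0:** Set $\mu_\ell=N$ for all $\ell\notin J$.

**Step 1:** While some $\ell$ is blocked for $\mu$, decrease $\mu_\ell$ by one, with $-N$ decreasing to $-\infty$.

**Step 2:** If $\kappa(\mu)\le\alpha$, solve $\mathrm{LP}[\mu]$ and record its value.

**Theorem 3.4** *Suppose that Assumption 1 holds and the data are rational. Then $v_0^\pm$ can be computed in deterministic polynomial time. For each fixed $\alpha$, the numbers $v_\alpha^\pm$ can be computed by a randomized algorithm with error probability at most $2^{-s}$, in time polynomial in $s$ and the size of the data.*

**Proof.** It suffices to treat $v_\alpha^+$. Every recorded value is at most $v_\alpha^+$. Let $\nu$ attain the maximum in (2). As in the proof of Lemma 2.2(c), the derivative of $(\bar F_\ell/\bar G_\ell)_{\ell\text{ live}}$ has rank at least $q-\alpha$ at some point. By Lemma 2.4, $\nu$ is $J$-regular for some $J$ with $|J|\le\alpha$.

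Consider the run with this $J$ and with $\mu=\nu$ on $J$. By Lemma 2.5(a), $\mu\ge\nu$ throughout Step 1. At its end $\mu$ is $J$-regular, so $\kappa(\mu)\le\kappa(\nu)\le\alpha$ by Lemma 2.5(b). Also, $\mathrm{val}(\mu)\ge\mathrm{val}(\nu)$ because $K_0(\mu)\supseteq K_0(\nu)$. Thus the algorithm is correct.

There are at most $(1+p(2N+1))^\alpha$ runs, each with at most $p(2N+1)$ decreases. A rational basis of each $\operatorname{span}K_j(\mu)$ is found by linear programming.

To test whether $\ell$ is blocked, compare the generic rank of the forms $\bar F_i-\sigma_i\bar G_i$, $i\in R(\mu)$, with and without the extra form $\bar G_\ell$. By multilinear expansion, a set of these forms is generically independent exactly when one member can be chosen from each of its pairs $\{\bar F_i,\bar G_i\}$ so that the chosen forms are independent. The extra form is treated as a set with one member. Both ranks are therefore instances of linear matroid intersection, which is solvable in polynomial time [Edmonds (1979)].

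In Step 2, if $J=\emptyset$, then $\kappa(\mu)=0$ by Lemma 2.4. This settles $\alpha=0$. Otherwise, check that $\bar G_\ell\not\equiv0$ for $\ell\in J$. Then draw the coordinates of $Y,Y_1,\dots,Y_q$ independently and uniformly from $\{1,\dots,4p\}$, compute (1) as a polynomial in $\epsilon$, and accept if its order is at most $\alpha$. A vector of cost greater than $\alpha$ is never accepted. Each coefficient of (1) has degree at most $2p$ in the coordinates, so by the Schwartz–Zippel lemma a vector of cost at most $\alpha$ is accepted with probability at least $1/2$. Repeating the test $s+1$ times gives the stated error bound, also for $v_\alpha^-$. □

**Theorem 3.5** *Suppose that each $E_\ell$ may have two nonzero entries in arbitrary positions, the data are rational, and the $\xi_k$ are independent standard normal vectors. Deciding whether $v(t^k)\to v(0)$, either almost surely or in probability, is hard for the universal theory of the reals, and hence coNP-hard. This is so even when $\mathrm{LP}(t)$ is optimal for every $t$.*

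**Proof.** It is complete for the existential theory of the reals to decide whether there are points $(x_i,y_i)$ in the plane with a prescribed nonzero orientation for every triple [Mnëv (1988), Shor (1991); see Matoušek (2014)]. Each triple gives an inequality
$$\sum_{\ell\in I}s_\ell\,x_{i(\ell)}y_{j(\ell)}>0$$
with six terms and signs $s_\ell=\pm1$. Use disjoint index sets $I$ for different triples, and consider
$$\max\ z\quad\text{s.t.}\quad s_\ell(t_\ell z-x_{i(\ell)})\le0\ \ (\text{all }\ell),\quad z\le\sum_{\ell\in I}s_\ell t_\ell y_{j(\ell)}\ \ (\text{all }I),\quad y\ge0,\quad0\le z\le1 .$$
Each $t_\ell$ occurs twice, the zero vector is always feasible, and $v(0)=0$.

A feasible point with $z>0$ satisfies $\sum_Is_\ell x_{i(\ell)}y_{j(\ell)}\ge z^2>0$ for every $I$. So if the orientations cannot be realized, then $v\equiv0$.

If they can be realized, translate the points so that $y>0$. Consider the set of $t$ for which some $x$ and $y\ge0$ satisfy $s_\ell(t_\ell-x_{i(\ell)})<0$ for all $\ell$ and $\sum_Is_\ell t_\ell y_{j(\ell)}>0$ for all $I$. This is an open cone, and it contains the point $t_\ell=x_{i(\ell)}-\eta s_\ell$ for small $\eta>0$. Scaling $y$ shows that $v=1$ on it. Hence $P(v(t^k)=1)$ is bounded away from zero, and both kinds of convergence fail. □

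## Summary

For LPs whose estimated parameters enter through matrices of rank one, convergence of the sampled optimal values is determined by the limiting LP and the pattern of estimation. For sample means with finite variance and a bounded density, the almost sure lower and upper limits are $v_2^-$ and $v_2^+$. Under nonsingular asymptotic normality, convergence in probability is determined by $v_0^\pm$. For rational data the first pair is computable in randomized polynomial time and the second in deterministic polynomial time.

Two questions remain open. One is whether $v_2^\pm$ can be computed in polynomial time without randomization. The other is the strong law for lattice-valued observations, such as transition counts, where the errors can lie exactly on a hypersurface infinitely often. Of the limit theorems here, only Theorem 3.2 applies to that case.

## References

Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2015), 'Tropicalizing the Simplex Algorithm', *SIAM Journal on Discrete Mathematics*, **29**, 751-795.

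Avrachenkov, K., Filar, J. A., Gaitsgory, V. and Stillman, A. (2016), 'Singularly Perturbed Linear Programs and Markov Decision Processes', *Operations Research Letters*, **44**, 297-301.

Bhattacharya, R. N. and Ranga Rao, R. (1976), *Normal Approximation and Asymptotic Expansions*, Wiley, New York.

Boveroux, L., Carvalho, M., Lodi, A. and Louveaux, Q. (2026), 'On the Complexity of Linear Programs with Parametric Constraint Matrices', arXiv:2610.20422.

Budanova, S. and Mbakop, E. D. (2026), 'Inference on Linear Programs via Feasibility Testing', arXiv:2610.25453.

Chung, K. L. and Erdős, P. (1947), 'On the Lower Limit of Sums of Independent Random Variables', *Annals of Mathematics*, **48**, 1003-1013.

Dvoretzky, A. and Erdős, P. (1951), 'Some Problems on Random Walk in Space', *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 353-367.

Edmonds, J. (1979), 'Matroid Intersection', *Annals of Discrete Mathematics*, **4**, 39-49.

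King, A. J. and Wets, R. J.-B. (1991), 'Epi-Consistency of Convex Stochastic Programs', *Stochastics and Stochastics Reports*, **34**, 83-92.

Lovász, L. (1983), 'Submodular Functions and Convexity', in *Mathematical Programming: The State of the Art*, Springer, Berlin, 235-257.

Martin, D. H. (1975), 'On the Continuity of the Maximum in Parametric Linear Programming', *Journal of Optimization Theory and Applications*, **17**, 205-210.

Matoušek, J. (2014), 'Intersection Graphs of Segments and ∃R', arXiv:1406.2636.

Mnëv, N. E. (1988), 'The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties', *Lecture Notes in Mathematics*, **1346**, 527-543.

Murota, K. (2000), *Matrices and Matroids for Systems Analysis*, Springer, Berlin.

Robinson, S. M. (1977), 'A Characterization of Stability in Linear Programming', *Operations Research*, **25**, 435-447.

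Shor, P. W. (1991), 'Stretchability of Pseudolines is NP-Hard', *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, **4**, 531-554.

Solow, D., Mathur, K. and Szmerekovsky, J. G. (2002), 'On Convergent Sequences of Linear Programs', Technical Memorandum 756, Department of Operations, Case Western Reserve University.

Spitzer, F. (1958), 'Some Theorems Concerning 2-Dimensional Brownian Motion', *Transactions of the American Mathematical Society*, **87**, 187-197.

Voronin, A. (2025), 'The Linear Programming Approach to Partially Identified Models', arXiv:2503.14940.

Wets, R. J.-B. (1985), 'On the Continuity of the Value of a Linear Program and of Related Polyhedral-Valued Multifunctions', *Mathematical Programming Study*, **24**, 14-29.
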